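# COLUMN SUBSET SELECTION WITH OUTLIERS: A SHORT PROOF BY RANDOM REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the task of approximating a matrix by the span of a few of its columns when up to $m$ columns are arbitrary outliers. A recent theorem states that a near-linear-time algorithm can select $O(k/\varepsilon^2)$ columns, discard at most $(1+\varepsilon)m$ columns, and come within a factor $1+\varepsilon$ of the optimal rank-$k$ error. Its proof combines hierarchical ridge-leverage peeling, dynamic score estimation, matrix concentration, and spectral sparsification. We give an elementary proof that needs none of these tools. After greedy pivoting on a uniform sample, our algorithm repeatedly raises or lowers the weight of one random column, and a single log-determinant potential tracks its progress. The argument also gives stronger bounds: it selects $O(k/\varepsilon+1/\varepsilon^2)$ columns in $\widetilde O(nd(k/\varepsilon+1/\varepsilon^2))$ time, with no estimate of the optimal error. If the outlier budget is rounded up to an integer, $O(k/\varepsilon)$ columns suffice.

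## 1 INTRODUCTION

Column subset selection (CSS) summarizes a matrix by a few of its own columns. Without outliers, $\Theta(k/\varepsilon)$ columns are necessary and sufficient in the worst case to come within a factor $1+\varepsilon$ of the best rank-$k$ error (Deshpande & Vempala, 2006; Guruswami & Sinop, 2012; Boutsidis et al., 2014). The standard algorithms favor columns with large residuals or large leverage, so corrupted columns can use up their entire budget. The following formulation lets the algorithm set some columns aside.

**Column Subset Selection with Outliers.** Given $A\in\mathbb R^{n\times d}$ and integers $k\ge1$ and $m\ge0$, let

$$f^\star=\mathrm{OPT}_{k,m}(A)=\min_{N\subseteq[d],\ |N|\le m}\big\|A_{[d]\setminus N}-(A_{[d]\setminus N})_k\big\|_F^2 .$$

For $0<\varepsilon\le1/2$, we seek disjoint sets $S,N\subseteq[d]$, with $S$ small and $|N|\le(1+\varepsilon)m$, such that

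$$\big\|(I_n-\Pi_{A_S})A_{[d]\setminus N}\big\|_F^2\le(1+\varepsilon)f^\star. \tag{1}$$

Bhaskara & Kumar (2018) achieved (1) with a number of columns that grows with $\log(d/m)$. The work closest to ours is Anonymous (2027), whose main result, Theorem 3.5, removes this growth. Given an estimate $\widehat f$ with $0<f^\star\le\widehat f\le2f^\star$, their algorithm achieves (1) with constant probability using $O(k/\varepsilon^2)$ columns, in the time shown in Table 1. It deletes columns at random until the total ridge leverage is small. To do so quickly, it uses recursive score estimation, deletion-stable estimates, a sampling tree, and a hierarchy of buckets. It then samples candidates from the surviving columns and thins them by a modified form of the barrier method of Batson et al. (2012).

A more direct plan is to add columns one at a time, sampling by residual and capping the residuals so that outliers cannot dominate. Such samples make steady progress, but the simple bound on the number needed depends on the initial error. One would like to drop old columns as new ones arrive. The obstacle is that dropping a single column can undo an unbounded amount of progress.

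### 1.1 Our Contributions

We overcome this obstacle by giving each column a finite weight and removing weight gradually. Raising a weight doubles the determinant of a regularized covariance matrix, and lowering a weight at most halves it. We lower weights only when $s$ of them are nonzero. Progress is measured by a potential that depends on the unknown optimal subspace. Until the error is small, a raising step gains $\Omega(\varepsilon)$ in expectation. A lowering step loses only $O(k/s)$, because that subspace has dimension at most $k$. Hence $s=O(k/\varepsilon)$ is enough.

**Table 1:** Algorithms achieving (1). Only the first two use a guess of $f^\star$. The first running time is as reported by Anonymous (2027).

| Method | Columns | Discarded | Time, up to logarithms |
|---|---|---|---|
| Bhaskara & Kumar (2018) | $O\big(\frac{k}{\varepsilon^6}(\log\frac dm+\frac1\varepsilon)\big)$ | $(1+\varepsilon)m$ | $\frac{ndk}{\varepsilon^9}+\frac{nk^2}{\varepsilon^{13}}$ |
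| Anonymous (2027) | $O\big(\frac k{\varepsilon^2}\big)$ | $(1+\varepsilon)m$ | $\frac{ndk^2}{\varepsilon^2}+\frac{dk^3}{\varepsilon^3}+\frac{nk^2}{\varepsilon^6}+\frac{k^4}{\varepsilon^{11}}$ |
| Theorem 3.4(i) | $O\big(\frac k\varepsilon\big)$ | $\lceil(1+\varepsilon)m\rceil$ | $\frac{ndk}{\varepsilon}$ |
| Theorem 3.4(ii) | $O\big(\frac k\varepsilon+\frac1{\varepsilon^2}\big)$ | $(1+\varepsilon)m$ | $\frac{ndk}{\varepsilon}+\frac{nd}{\varepsilon^2}$ |

This leads to two contributions.

- We prove all the guarantees of Theorem 3.5 of Anonymous (2027), including the running time, with a simpler algorithm. The proof uses only textbook linear algebra and Markov's inequality. In particular, it does not invoke any theorem on outlier-free CSS.
- The same proof improves the column count and the running time, removes the estimate $\widehat f$, and covers $f^\star=0$.

### 1.2 Other Related Work

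Sampling columns by residual goes back to Deshpande et al. (2006), and Deshpande & Pratap (2021) analyze it with outliers under an assumption on the outliers' total error. We borrow capped sampling from clustering with outliers (Bhaskara et al., 2019). In that setting, Grunau & Rozhoň (2022) combine it with local search, balancing insertions against deletions, and Huang et al. (2024) avoid guessing the optimal cost. Zou et al. (2024) apply local search to CSS without outliers.

Adding and removing vectors while tracking a determinant is standard in experimental design and volume sampling (Lau & Zhou, 2022; Dereziński & Warmuth, 2018). Our count of lowering steps resembles the count of drop steps in Todd & Yıldırım (2007).

Our initialization is the pivoting rule of Businger & Golub (1965), and its analysis adapts two known arguments. One is the triangular-determinant argument of DeVore et al. (2013). The other is the leave-one-out argument for uniform samples (Gärtner & Welzl, 2001; Cohen et al., 2015), a form of which also appears in Bhaskara & Kumar (2018). We prove the versions we need.

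## 2 PRELIMINARIES

**Notation.** The columns of $A$ are $a_1,\dots,a_d$, and $A_S$ consists of those indexed by $S$. For a matrix $X$, we write $\Pi_X$ for the orthogonal projector onto its column span, $X_k$ for a best rank-$k$ approximation, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for its singular values. The *residual* of $j$ with respect to $S$ is $\|(I_n-\Pi_{A_S})a_j\|_2^2$. Running times count exact arithmetic operations, and $\widetilde O$ suppresses logarithms of $d$, $k$, and $1/\varepsilon$.

**Optimal solution.** For the analysis, fix an optimal outlier set $N^\star$, the inlier set $I^\star=[d]\setminus N^\star$, and a subspace $U^\star$ of dimension at most $k$ with $\sum_{j\in I^\star}\operatorname{dist}(a_j,U^\star)^2=f^\star$.

**Rank-one updates.** If $G\succ0$ and $r=b^\top G^{-1}b$, then for every $\delta$ with $1+\delta r>0$,

$$\det(G+\delta bb^\top)=(1+\delta r)\det G,\qquad (G+\delta bb^\top)^{-1}=G^{-1}-\frac{\delta\, G^{-1}bb^\top G^{-1}}{1+\delta r}. \tag{2}$$

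## 3 BICRITERIA APPROXIMATION BY RANDOM REWEIGHTING

We use the parameters

$$M=\lceil(1+\varepsilon)m\rceil,\quad p=\min\Big\{1,\frac{100k}{\varepsilon m}\Big\},\quad s=\Big\lceil\frac{3000k}{\varepsilon}\Big\rceil,\quad \beta=\frac{8k^2d}{\varepsilon},\quad T=s\lceil\ln(1+\beta)\rceil,$$

with $p=1$ if $m=0$. We assume $M<d$, since otherwise a budget of $M$ allows every column to be discarded.

**Algorithm overview.** Algorithm 1 first selects a set $S_0$ by greedy pivoting and replaces each column by $b_j=(I_n-\Pi_{A_{S_0}})a_j$. It then maintains weights $w\in\mathbb R_{\ge0}^d$, which define a matrix and *scores*

$$G=I_n+\sum_{j=1}^d w_jb_jb_j^\top,\qquad r_j=b_j^\top G^{-1}b_j .$$

The *cost* $c(w)$ is the sum of all but the $M$ largest scores, and the *cap* $\theta$ is the $(M+1)$st largest score. Thus $\sum_j\min\{r_j,\theta\}=c(w)+M\theta$. Scores bound residuals from above, so it suffices to find sparse weights of low cost.

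---

**Algorithm 1** PIVOTANDREWEIGHT

**Input:** $A$, $k$, $m$, $\varepsilon$. **Output:** selected indices $S$ and discarded indices $N$.

1. Form $R\subseteq[d]$ by including each index independently with probability $p$. Set $S_0\leftarrow\emptyset$.
2. While $|S_0|<s$ and some index of $R$ has positive residual with respect to $S_0$, add to $S_0$ the index of $R$ with the largest residual. Break ties by smallest index.
3. Compute $b_1,\dots,b_d$ and set $w\leftarrow0$.
4. Repeat $T$ times, stopping early if $c(w)=0$:
   - **Raise.** If $|\operatorname{supp}w|<s$, draw $j\in[d]$ with probability proportional to $\min\{r_j,\theta\}$, and add $1/r_j$ to $w_j$.
   - **Lower.** Otherwise, draw $j$ uniformly from $\operatorname{supp}w$, and subtract $\min\{w_j,\,1/(2r_j)\}$ from $w_j$.
5. Let $w$ be the visited vector of least cost, and let $N_0$ index its $M$ largest scores. Return $S=S_0\cup\operatorname{supp}w$ and $N=N_0\setminus S$.

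---

The analysis consists of three lemmas, proved in Appendix A.

### 3.1 Greedy Pivoting on a Uniform Sample

The first stage only has to bring most inliers within a polynomial factor of the optimal error. This keeps the running time independent of the magnitudes of the entries of $A$.

**Lemma 3.1.** *With probability at least $0.92$, at most $\varepsilon m/2$ indices $j\in I^\star$ have $\|b_j\|_2^2>4k^2f^\star$.*

The reason is that greedy pivoting picks fewer than $2k$ inliers above this threshold, whatever the outliers are. On the other hand, any inlier left above the threshold would have been picked had it been sampled.

### 3.2 Reweighting and the Determinant Potential

Fix an outcome of the first stage for which the event of Lemma 3.1 holds. Let $J=\{j\in I^\star:\|b_j\|_2^2\le4k^2f^\star\}$, and let $P$ be the orthogonal projector onto $(I_n-\Pi_{A_{S_0}})U^\star$. Then $\operatorname{rank}P\le k$. Since projection does not increase distances, $\sum_{j\in J}\|(I_n-P)b_j\|_2^2\le f^\star$.

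We compare $G$ with $G+\beta P$, in which this subspace has been given a large weight. Define

$$\Psi(w)=\ln\frac{\det(G+\beta P)}{\det G},\qquad r'_j=b_j^\top(G+\beta P)^{-1}b_j .$$

Then $\Psi\ge0$, $\Psi(0)\le k\ln(1+\beta)$, and $0\le r'_j\le r_j$. Moreover,

$$(G+\beta P)^{-1}\preceq(I_n+\beta P)^{-1}\preceq(I_n-P)+\beta^{-1}I_n .$$

Consequently, for every $w\ge0$,

$$\sum_{j\in J}r'_j\le f^\star+\frac{4k^2df^\star}{\beta}=\Big(1+\frac\varepsilon2\Big)f^\star,\qquad\text{while}\qquad |[d]\setminus J|\le\Big(1+\frac\varepsilon2\Big)m. \tag{3}$$

By (2), changing $w_j$ by $\delta$ changes the potential by

$$\Delta\Psi=\ln\frac{1+\delta r'_j}{1+\delta r_j}. \tag{4}$$

**Lemma 3.2.** *Conditioned on the current weights $w$:*

*(a) if $c(w)>(1+\varepsilon)f^\star$, a raising step has $\mathbb E[\Delta\Psi]\le-\varepsilon/6$;*

*(b) a lowering step has $\mathbb E[\Delta\Psi]\le2k/s$.*

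At least a third of the steps are raising steps, because $\det G$ cannot fall below $1$. The potential therefore drifts downward while the cost is large, and it cannot do so for long.

**Lemma 3.3.** *Given the fixed first stage, with probability at least $0.98$ the algorithm visits a vector $w$ with $c(w)\le(1+\varepsilon)f^\star$.*

Passing from scores to residuals gives the main theorem.

**Theorem 3.4.** *Let $k\ge1$, $m\ge0$, and $0<\varepsilon\le1/2$.*

*(i) Algorithm 1 runs in $O\big(\frac{ndk}{\varepsilon}\log\frac{kd}{\varepsilon}\big)$ time and returns disjoint sets $S,N$ with $|S|=O(k/\varepsilon)$ and $|N|\le\lceil(1+\varepsilon)m\rceil$. They satisfy (1) with probability at least $9/10$.*

*(ii) One call to Algorithm 1 with adjusted parameters runs in $\widetilde O\big(nd(k/\varepsilon+1/\varepsilon^2)\big)$ time and returns disjoint sets $S,N$ with $|S|=O(k/\varepsilon+1/\varepsilon^2)$ and $|N|\le(1+\varepsilon)m$. They satisfy (1) with probability at least $9/10$.*

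Since $k/\varepsilon+1/\varepsilon^2\le2k/\varepsilon^2$, part (ii) implies every bound in Theorem 3.5 of Anonymous (2027).

## 4 CONCLUSION

The bicriteria guarantee for CSS with outliers follows from greedy pivoting and one potential argument, with fewer columns and less time than before. The additive $1/\varepsilon^2$ in Theorem 3.4(ii) arises only from rounding the outlier budget when $m<2/\varepsilon$. We have not treated the separate fixed-parameter result of Anonymous (2027) for exactly $k$ columns, and it would be interesting to know whether reweighting simplifies it too.

## REFERENCES

Anonymous. Column subset selection with outliers: Approximation algorithms using fewer columns. Under review at ICLR, 2027.

Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

Aditya Bhaskara and Srivatsan Kumar. Low rank approximation in the presence of outliers. In *APPROX/RANDOM*, 2018.

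Aditya Bhaskara, Sharvaree Vadgama, and Hong Xu. Greedy sampling for approximate clustering in the presence of outliers. In *NeurIPS*, 2019.

Christos Boutsidis, Petros Drineas, and Malik Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 2014.

Peter Businger and Gene H. Golub. Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 1965.

Michael B. Cohen, Yin Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, and Aaron Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Michał Dereziński and Manfred K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 2018.

Amit Deshpande and Rameshwar Pratap. Sampling-based dimension reduction for subspace approximation with outliers. *Theoretical Computer Science*, 2021.

Amit Deshpande and Santosh Vempala. Adaptive sampling and fast low-rank matrix approximation. In *APPROX/RANDOM*, 2006.

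Amit Deshpande, Luis Rademacher, Santosh Vempala, and Grant Wang. Matrix approximation and projective clustering via volume sampling. In *SODA*, 2006.

Ronald DeVore, Guergana Petrova, and Przemysław Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.

Bernd Gärtner and Emo Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

Christoph Grunau and Václav Rozhoň. Adapting k-means algorithms for outliers. In *ICML*, 2022.

Venkatesan Guruswami and Ali Kemal Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Junyu Huang, Qilong Feng, Ziyun Huang, Jinhui Xu, and Jianxin Wang. Near-linear time approximation algorithms for k-means with outliers. In *ICML*, 2024.

Lap Chi Lau and Hong Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 2022.

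Michael J. Todd and E. Alper Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 2007.

Yuanbin Zou, Ziyun Huang, Jinhui Xu, Jianxin Wang, and Qilong Feng. Linear time approximation algorithm for column subset selection with local search. In *NeurIPS*, 2024.

## A Proofs for the Bicriteria Approximation

### A.1 Greedy Pivoting

*Proof of Lemma 3.1.* Let $\tau=4k^2f^\star$. For any $R\subseteq[d]$, let $C(R)$ be the set selected when the greedy rule of line 2 runs, with no size limit, until every residual in $R$ is at most $\tau$.

*Few inliers are selected.* We claim that $|C(R)\cap I^\star|<2k$ for every $R$. Suppose instead that inliers $j_1,\dots,j_{2k}$ are selected in this order, possibly with other indices between them. Write the component of $a_{j_i}$ orthogonal to all previously selected columns as $\rho_iq_i$, where $\|q_i\|_2=1$ and $\rho_i>\sqrt\tau$. The vectors $q_i$ are orthonormal. Consider the $2k\times2k$ matrix

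$$X_{i\ell}=q_i^\top a_{j_\ell}/\rho_i .$$

It is upper triangular with unit diagonal, so $\det X=1$. Since $j_i$ had the largest residual when it was selected, $|X_{i\ell}|\le1$, and hence $\sigma_1(X)\le2k$. Also,

$$\sigma_{k+1}(X)\le\frac{\sigma_{k+1}(A_{I^\star})}{\min_i\rho_i}\le\frac{\sqrt{f^\star}}{\min_i\rho_i}<\frac1{2k}.$$

Therefore $\det X\le\sigma_1(X)^k\sigma_{k+1}(X)^k<1$, a contradiction.

*Few inliers remain above the threshold.* Now let $R$ be the random sample, and let $L$ be the set of inliers whose residual with respect to $C(R)$ exceeds $\tau$. If $j\in L$, then $j\in C(R\cup\{j\})$. Indeed, a run on $R\cup\{j\}$ that never selects $j$ makes the same choices as the run on $R$, and it cannot stop while $j$ is above the threshold. By independence of the sampling,

$$p\,\mathbb E|L|\le\sum_{j\in I^\star}p\Pr\big[j\in C(R\cup\{j\})\big]=\sum_{j\in I^\star}\Pr\big[j\in C(R)\big]\le2k .$$

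If $p=1$, then $L$ is empty. Otherwise $\mathbb E|L|\le\varepsilon m/50$, and Markov's inequality gives $\Pr[|L|>\varepsilon m/2]\le0.04$.

*The size limit is large enough.* We have $\mathbb E|R\cap N^\star|\le100k/\varepsilon$ and $s-2k\ge2500k/\varepsilon$. Thus $|R\cap N^\star|\le s-2k$ except with probability at most $0.04$. In that case $|C(R)|\le s$, so $C(R)\subseteq S_0$, and every inlier outside $L$ has $\|b_j\|_2^2\le\tau$. A union bound completes the proof. ∎

### A.2 Reweighting

*Proof of Lemma 3.2.* (a) Only indices with $r_j>0$ can be drawn. For each of them, $\min\{r_j,\theta\}\,r'_j/r_j$ is at most $r'_j$ and also at most $\theta$. We use the first bound on $J$ and the second outside $J$. By (3),

$$\mathbb E\Big[\frac{r'_j}{r_j}\Big]\le\frac{(1+\varepsilon/2)(f^\star+m\theta)}{c(w)+M\theta}\le\frac{1+\varepsilon/2}{1+\varepsilon}\le1-\frac\varepsilon3 ,$$

where the middle step uses $c(w)>(1+\varepsilon)f^\star$ and $M\ge(1+\varepsilon)m$. Taking $\delta=1/r_j$ in (4) and using $\ln x\le x-1$ gives

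$$\mathbb E[\Delta\Psi]=\mathbb E\Big[\ln\frac{1+r'_j/r_j}{2}\Big]\le\frac{\mathbb E[r'_j/r_j]-1}{2}\le-\frac\varepsilon6 .$$

(b) Let $\gamma=\min\{w_j,1/(2r_j)\}$ be the weight removed. By (4),

$$\Delta\Psi=\ln\Big(1+\frac{\gamma(r_j-r'_j)}{1-\gamma r_j}\Big)\le2w_j(r_j-r'_j).$$

With $D=G^{-1}-(G+\beta P)^{-1}\succeq0$, we have

$$\begin{aligned}\sum_jw_j(r_j-r'_j)&=\operatorname{tr}\big((G-I_n)D\big)\le\operatorname{tr}(GD)\\&=\operatorname{tr}\big(\beta P(G+\beta P)^{-1}\big)\le\operatorname{tr}\big(\beta P(I_n+\beta P)^{-1}\big)\le k .\end{aligned}$$

Averaging over the $s$ indices in the support gives $\mathbb E[\Delta\Psi]\le2k/s$. ∎

*Proof of Lemma 3.3.* Stop the process when $c(w)\le(1+\varepsilon)f^\star$ first holds, or after $T$ steps if it never does. Let $u$ be the number of raising steps taken. Summing Lemma 3.2 over the steps, and using $\Psi\ge0$ and $\Psi(0)\le k\ln(1+\beta)\le kT/s$, we obtain

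$$0\le\frac{kT}s-\frac\varepsilon6\,\mathbb E[u]+\frac{2kT}s,\qquad\text{so}\qquad\mathbb E[u]\le\frac{18kT}{\varepsilon s}\le0.006\,T .$$

By (2), a raising step doubles $\det G$. A lowering step never increases $\det G$, and it either halves $\det G$ or removes an index from the support. There are at most $u$ halvings, since $\det G$ starts at $1$ and $G\succeq I_n$ throughout. There are at most $u$ removals, since the support starts empty and only a raising step can add an index. So the process takes at most $3u$ steps.

If the cost never reaches the target, all $T$ steps are taken, and $u\ge T/3$. By Markov's inequality, this has probability at most $0.018$. ∎

### A.3 Proof of Theorem 3.4

*Proof.* (i) By construction, $S$ and $N$ are disjoint, $|S|\le2s$, and $|N|\le M$. By Lemmas 3.1 and 3.3, the vector chosen in line 5 has $c(w)\le(1+\varepsilon)f^\star$ with probability at least $9/10$.

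Let $Q=I_n-\Pi_{A_S}$. Since $S_0\subseteq S$, we have $Qb_j=Qa_j$ for all $j$, and this vector is zero for $j\in S$. Hence $QG=GQ=Q$, which gives

$$G^{-1}=Q+(I_n-Q)G^{-1}(I_n-Q)\succeq Q .$$

It follows that $\|Qa_j\|_2^2=b_j^\top Qb_j\le r_j$ for every $j$. Therefore

$$\|QA_{[d]\setminus N}\|_F^2=\sum_{j\notin N_0}\|Qa_j\|_2^2\le\sum_{j\notin N_0}r_j=c(w),$$

which proves (1).

For the running time, each pivot is one Gram–Schmidt update of all columns and costs $O(nd)$. During reweighting, we store the vectors $y_i=G^{-1}b_i$, initially $y_i=b_i$. When $w_j$ changes by $\delta$, identity (2) gives the simultaneous updates

$$y_i\leftarrow y_i-\frac{\delta\,(y_j^\top b_i)}{1+\delta r_j}\,y_j\qquad(i\in[d]).$$

These updates and the new scores $r_i=b_i^\top y_i$ cost $O(nd)$. Finding $\theta$ by linear-time selection, computing $c(w)$, drawing the next index, and recording the best solution so far cost $O(d)$. The total is $O(nd(s+T))$, as claimed.

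(ii) If $\varepsilon m\ge2$, apply (i) with $\varepsilon/2$ in place of $\varepsilon$. Then

$$|N|\le(1+\varepsilon/2)m+1\le(1+\varepsilon)m .$$

If $\varepsilon m<2$, apply (i) with rank $k+m\le k+2/\varepsilon$ and no outliers, so that $N=\emptyset$. Adjoining the columns of $N^\star$ to $U^\star$ shows that $\mathrm{OPT}_{k+m,0}(A)\le f^\star$, so (1) again holds with probability at least $9/10$. In both cases, the bounds on $|S|$ and on the running time follow from (i). ∎
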